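# A Sharp Speed Limit for the Critic in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Known last-iterate guarantees for symmetric self-play in discounted zero-sum Markov games use a slow critic, whereas single-agent actor-critic methods usually use a fast one. We determine how slow the critic must be. Two players run mirror descent with entropy or log-barrier regularization, using bandit feedback from one trajectory. Their temporal difference critic moves $K$ times as fast as the regularization discounts old feedback. Under a uniform hitting time assumption, the policies played approach equilibrium, up to an error that vanishes with the temperature, for all discount factors and all games with a unique equilibrium **if and only if $K\le1$**. For a fixed discount factor $\gamma$, the transition lies between $1+\frac{1-\gamma}{2\gamma}$ and $1+\frac{1-\gamma}{\gamma}$, and it is exactly $2$ when $\gamma=1/2$. Uniqueness is unnecessary if the critic includes the regularization terms. Exact policy evaluation also fails: in a game with two states and three actions, regularized and optimistic natural policy gradient can keep a duality gap of at least $1/8$ forever.

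## 1 Introduction

An actor-critic method improves a policy using a running estimate of its value. With one agent, the classical design makes the critic faster than the actor, so that the actor receives an accurate evaluation (Konda and Borkar, 1999). Running this design in self-play is a natural way to learn a zero-sum Markov game (Shapley, 1953).

The theory of symmetric self-play orders the speeds in the opposite way. Wei et al. (2021), Sayin et al. (2021) and Cai et al. (2023) all slow down the critic. Zhang (2026) obtains a $\widetilde{\mathcal O}(t^{-1/4})$ last-iterate rate under bandit feedback, and identifies the conflict between fast value estimation and stable policy learning as a central difficulty.

One ratio makes these designs comparable. A regularized mirror step discounts past feedback by a factor $1-v$, where $v$ is roughly the learning rate times the temperature. Write the critic's step as $Kv$. Cai et al. let $K$ vanish. Zhang takes $K$ to be a small constant and also clips the value updates. Cen et al. (2023) use $K=1$ with exact feedback. These are sufficient conditions, which raises a question:

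> *Is a slow critic necessary for policy optimization in self-play, and if so, what is the largest safe value of $K$?*

**Our results.** For ordinary temporal difference (TD) updates, the largest ratio that is safe for all discount factors is exactly $1$ (Corollary 3).

- Theorem 1 proves convergence from bandit feedback when $\gamma G(K)<1$. The explicit function $G$ satisfies $G(K)=1$ for $K\le1$ and $G(2)=2$.
- Theorem 2 shows that whenever $\gamma K>1$, some game traps the same algorithm away from equilibrium with positive probability. Lowering the temperature or the step sizes does not remove the trap.
- Theorem 4 shows that an exact critic fails in a game with two states, for every discount factor. So do $\lambda$-returns for every $\lambda>0$, even when they bootstrap from the true equilibrium values.

These results concern stability, and we make no claim about finite-time rates.

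| Work | Critic ratio | Feedback | Conclusion |
|---|---|---|---|
| Sayin et al. (2021) | $K\to0$ | bandit | values and averaged policies converge |
| Cai et al. (2023) | $K\to0$ | bandit | last-iterate rate |
| Zhang (2026) | small $K$, with clipping | bandit | last-iterate rate |
| Cen et al. (2023) | $K=1$, regularized values | exact | last-iterate rate |
| **Theorem 1** | $\gamma G(K)<1$ | bandit | convergence |
| **Theorem 2** | $\gamma K>1$ | bandit or exact | nonconvergence |
| **Theorem 4** | exact critic | exact | nonconvergence |

*Table 1: Critic speeds in symmetric self-play. The algorithms differ in other details.*

**Technical ideas.** In continuous time, both players have exactly zero discounted regret. Comparing them with an equilibrium bounds the discounted average of their payoffs. Comparing them with their own earlier policies bounds how quickly that average can change. The critic is a linear filter of the same average, and the two bounds control its gain.

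For the converse, we use the fact that this filter multiplies fast oscillations by $K$. We construct a game in which every unused action leads to a state whose current estimate is unfavorable to the action's owner. This sustains the oscillation once $\gamma K>1$. Nearly identical copies of the actions serve as timers that keep all states synchronized.

## 2 Preliminaries

**Discounted zero-sum Markov games.** The state set $\mathcal S$ and the action sets $\mathcal A,\mathcal B$ are finite. Mean rewards are $r(s,a,b)\in[0,1]$, the transition kernel is $P$, and $\gamma\in(0,1)$. The first player chooses rows and maximizes. Let $V^{x,y}$ be the discounted value of stationary policies $x,y$, let $V^\star$ be the value of the game, and put $w^\star=(1-\gamma)V^\star$. For $w\in\mathbb R^{\mathcal S}$, define
$$
M_s(w)_{ab}=(1-\gamma)r(s,a,b)+\gamma\sum_{s'}P(s'\mid s,a,b)w_{s'}.
$$
The matrix $M_s(w^\star)$ has value $w^\star_s$. An equilibrium is a pair that plays a saddle point of this matrix at every state.

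**Trajectory feedback.** The players interact along one trajectory. Each sees the states, its own actions, and a realized reward in $[0,1]$ with conditional mean $r(s,a,b)$. We use the visitation assumption of Cai et al. (2023) and Zhang (2026).

**Assumption 1 (Uniform hitting time).** Expected hitting times between states are bounded uniformly over stationary policy pairs.

**Duality gap.** Define
$$
\operatorname{Gap}(x,y)=\max_s\Big\{\max_{x'}V^{x',y}(s)-\min_{y'}V^{x,y'}(s)\Big\},
$$
$$
\operatorname{err}(x,y)=\max_s\max\Big\{w_s^\star-\min_b\,[x_s^\top M_s(w^\star)]_b,\ \max_a\,[M_s(w^\star)y_s]_a-w_s^\star\Big\}.
$$
The normalized best response operator $\mathcal T_x$ against $x$ is a monotone $\gamma$-contraction with $w^\star-\operatorname{err}\le\mathcal T_xw^\star\le w^\star$. Its fixed point therefore lies between $w^\star-\operatorname{err}/(1-\gamma)$ and $\mathcal T_xw^\star$. Together with the symmetric statement for $y$, this gives
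$$
\frac{\operatorname{err}(x,y)}{1-\gamma}\le\operatorname{Gap}(x,y)\le\frac{2\operatorname{err}(x,y)}{(1-\gamma)^2}.\tag{1}
$$

## 3 Algorithm Design

We assemble the algorithm from standard components in order to isolate the role of $K$.

**Policies from scores.** On a simplex with $d$ actions, let $\Psi(p)$ be either $\sum_ip_i\log(dp_i)$ or $-\sum_i\log(dp_i)$. Both are nonnegative, and their Bregman divergences satisfy $D_\Psi(p,p')\ge\frac12\|p-p'\|_1^2$. Given scores $u_s\in\mathbb R^{\mathcal A}$ and $z_s\in\mathbb R^{\mathcal B}$ and a temperature $\tau>0$, the players use
$$
x_s=\arg\max_p\{p^\top u_s-\tau\Psi(p)\},\qquad y_s=\arg\min_p\{p^\top z_s+\tau\Psi(p)\}.\tag{2}
$$
The *lag* of an action is the distance between its score and its owner's best score. Actions with lag zero are *leaders*. A policy is *$\epsilon$-greedy* if its expected lag is at most $\epsilon$ at every state. The policies (2) are $d\tau$-greedy.

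The score update $u^+=(1-v)u+vMy$ is exactly the regularized mirror step
$$
x^+=\arg\max_p\{\eta p^\top My-\eta\tau\Psi(p)-D_\Psi(p,x)\},\qquad v=\frac{\eta\tau}{1+\eta\tau}.
$$
We sample it with the normalized update of Leslie and Collins (2005).

**Sampling every state.** We borrow *covers* from Zhang (2026): a cover lasts until a transition has been observed from each state. Fix deterministic steps with
$$
0<v_k\le\min\{1,1/K\},\qquad\sum_kv_k=\infty,\qquad\sum_kv_k^2<\infty.
$$

**Algorithm 1 (Actor-critic self-play with ratio $K$).** Set all entries of $u,z,w$ to $1/2$. For $k=0,1,\ldots$:

1. Play the policies $(x_k,y_k)$ given by (2) for one cover.
2. For each state $s$, take its first transition $(a,b,r,s')$ in that cover and set $Y_s=(1-\gamma)r+\gamma w_{s'}$.
3. Update all states simultaneously:
$$
\begin{aligned}
u_{s,a}&\leftarrow u_{s,a}+\min\{1,v_k/x_{s,a}\}(Y_s-u_{s,a}),\\
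z_{s,b}&\leftarrow z_{s,b}+\min\{1,v_k/y_{s,b}\}(Y_s-z_{s,b}),\\
w_s&\leftarrow w_s+Kv_k(Y_s-w_s).
\end{aligned}
$$

We call this the *plain critic*. Each player can compute $w$ from its own observations, so the algorithm is uncoupled. The *soft critic* adds $\tau\Psi(y_s)-\tau\Psi(x_s)$ to $Y_s$ in the last line only. It requires the players to share these two numbers.

## 4 Theoretical Guarantees

All results hold for both regularizers. Define
$$
G(K)=\begin{cases}1,&0<K\le1,\\ K+(K-1)|K-2|/K,&K\ge1.\end{cases}
$$
Let $\bar x_0=x_0$ and $\bar x_{k+1}=(1-v_k)\bar x_k+v_kx_k$, and define $\bar y_k$ likewise.

**Theorem 1 (Convergence).** Suppose Assumption 1 holds and $\gamma G(K)<1$. There are $C,\tau_0>0$, depending on the game and $K$, such that the following hold almost surely for each $\tau\le\tau_0$.

1. With the soft critic, $(x_k,y_k)$ converges to a pair whose gap is at most $C\tau\log(1/\tau)$.
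2. With the plain critic, $\limsup_k\{\|w_k-w^\star\|_\infty+\operatorname{Gap}(\bar x_k,\bar y_k)\}\le C\tau\log(1/\tau)$.
3. With the plain critic and a unique equilibrium, $\limsup_k\operatorname{Gap}(x_k,y_k)\le C\sqrt\tau\log(1/\tau)$.

**Theorem 2 (Nonconvergence).** Suppose $\gamma K>1$. There are a strictly positive transition kernel, a nonempty open set of mean rewards, and $c_0,\tau_0>0$ with the following property. In each of these games with Bernoulli rewards, for either critic, every $\tau\le\tau_0$ and every admissible step sequence, Algorithm 1 satisfies
$$
\mathbb P\Big(\liminf_k\operatorname{Gap}(x_k,y_k)\ge c_0\Big)>0.
$$
The open set contains games with a unique equilibrium.

Call $K$ *stable at $\gamma$* if, in every game with discount $\gamma$ that satisfies Assumption 1 and has a unique equilibrium, $\limsup_k\operatorname{Gap}(x_k,y_k)$ has an almost sure deterministic bound that tends to zero with $\tau$.

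**Corollary 3 (The speed limit).** For either critic, $K$ is stable at every $\gamma\in(0,1)$ if and only if $K\le1$. At a fixed $\gamma$, it is stable if $K<1+\frac{1-\gamma}{2\gamma}$ and unstable if $K>1+\frac{1-\gamma}\gamma$. At $\gamma=1/2$, it is stable if $K<2$ and unstable if $K>2$.

*Proof.* For $K\ge1$ we have $G(K)\le2K-1$, and $G(K)=3-2/K$ on $[1,2]$. Apply Theorems 1 and 2. ∎

The trap in Theorem 2 also captures exact and optimistic updates with small steps, from an open set of initial conditions. In that sense, the ratio $1$ of Cen et al. (2023) cannot be replaced by a larger universal constant.

We next remove value estimation altogether. For $\lambda\in(0,1]$, let $w^\lambda=w^\lambda(x,y)$ solve
$$
w_s^\lambda=(1-\lambda)w_s^\star+\lambda\,x_s^\top M_s(w^\lambda)y_s.
$$
Then $M_s(w^\lambda)$ is the expected $\lambda$-return bootstrapped from $w^\star$. For $\lambda=1$, it is the exact normalized action value of $(x,y)$.

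**Theorem 4 (Exact evaluation fails).** For every $\gamma\in(0,1)$ there is a game with two states, three actions per player, and transition probabilities in $[1/4,3/4]$ such that the following holds. For each $\lambda\in(0,1]$, there are $\epsilon>0$ and a nonempty open set of initial scores from which the statewise updates
$$
u_{k+1}=(1-v_k)u_k+v_kM(w^\lambda_k)y_k,\qquad z_{k+1}=(1-v_k)z_k+v_kM(w_k^\lambda)^\top x_k
$$
give $\operatorname{Gap}(x_k,y_k)\ge1/8$ for all $k$. Here $w_k^\lambda=w^\lambda(x_k,y_k)$, the policies are arbitrary $\epsilon$-greedy policies, $0<v_k\le\epsilon$, and $\sum_kv_k=\infty$.

This covers regularized natural policy gradient at small temperatures and steps. It also covers multiplicative weights and optimistic multiplicative weights with any constant learning rate $\eta$. For those methods, take $v_k=1/(k+k_0+1)$ with $k_0$ large; the first player's logits are $\eta(k+k_0)u_k$ plus a bounded term, and the second player is symmetric.

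**Proof sketch.** Let $W$ be the exponential average of the regularized payoff at a state, and let $\mathcal E$ be the largest critic error. Zero regret keeps $W$ within $\gamma\mathcal E$ of the equilibrium value. It also keeps $W$ within $\gamma\mathcal E$ of its own exponential average at rate $2$. For the soft critic these facts give $\mathcal E\le\gamma G(K)\mathcal E$ (Appendix A).

The negative results start from the zero-temperature dynamics. We find an open set to which every trajectory returns while remaining exploitable, and show that this property survives regularization, discretization and noise (Appendices B and C).

## 5 Related Work

**Slow critics.** The closest positive results are those of Cen et al. (2023) and Zhang (2026). Theorem 1(1) at $K=1$ with entropy is an asymptotic bandit counterpart of the former. Zhang's clipped critic is a different update from ours, and our counterexamples do not apply to it. Matching the regret weights to the value weights is an idea from V-learning (Bai et al., 2020). Baudin and Laraki (2022) give approximate convergence for belief-based dynamics at a constant ratio. With one agent, either order of time scales can be used (Bhatnagar et al., 2023).

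**Exact evaluation.** Daskalakis et al. (2020) and Zeng et al. (2022) obtain convergence by giving the two players different speeds. Ha (2026) proves that such a separation is necessary for gradient descent ascent in a class of nonconvex games. Our ratio instead compares the critic with two equally fast players. The entropy version of our actor is magnetic mirror descent with a uniform magnet (Sokota et al., 2023). Van der Wal (1978) showed that simultaneous policy iteration can cycle; the cycles here persist for arbitrarily small steps.

**Dynamical systems.** We use the continuous-time regret identity (Kwon and Mertikopoulos, 2017), the link between exponential weights and best responses (Hofbauer et al., 2009), and standard perturbation and attainability ideas (Benaïm, 1999; Benaïm et al., 2005). The orbit in Theorem 4 is a polygon of the type found by Shapley (1964) in general-sum games.

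## 6 Conclusion

In regularized self-play, a TD critic is safe at every discount factor exactly when it moves no faster than the actors forget. Three questions remain open here: the exact threshold at discount factors other than $1/2$, whether Theorem 1(3) needs uniqueness, and how common the failure is. The games in Theorem 2 are large, and the failure probability from the uniform initialization may be very small.

## References

- Aubin and Cellina (1984). *Differential Inclusions.* Springer.
- Bai, Jin and Yu (2020). Near-optimal reinforcement learning with self-play. NeurIPS.
- Baudin and Laraki (2022). Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. arXiv:2111.04317.
- Benaïm (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII.*
- Benaïm, Hofbauer and Sorin (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*
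- Bhatnagar, Borkar and Guin (2023). Actor-critic or critic-actor? A tale of two time scales. arXiv:2210.04470.
- Bohnenblust, Karlin and Shapley (1950). Solutions of discrete, two-person games. *Contributions to the Theory of Games I.*
- Borkar (2008). *Stochastic Approximation: A Dynamical Systems Viewpoint.* Cambridge.
- Cai, Luo, Wei and Zheng (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738.
- Cen, Chi, Du and Xiao (2023). Faster last-iterate convergence of policy optimization in zero-sum Markov games. arXiv:2210.01050.
- Daskalakis, Foster and Golowich (2020). Independent policy gradient methods for competitive reinforcement learning. NeurIPS.
- Ha (2026). Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814.
- Hofbauer, Sorin and Viossat (2009). Time average replicator and best-reply dynamics. *Math. Oper. Res.*
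- Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards.*
- Konda and Borkar (1999). Actor-critic-type learning algorithms for Markov decision processes. *SIAM J. Control Optim.*
- Kwon and Mertikopoulos (2017). A continuous-time approach to online optimization. *J. Dyn. Games.*
- Leslie and Collins (2005). Individual Q-learning in normal form games. *SIAM J. Control Optim.*
- Sayin, Zhang, Leslie, Başar and Ozdaglar (2021). Decentralized Q-learning in zero-sum Markov games. arXiv:2106.02748.
- Shapley (1953). Stochastic games. *PNAS.*
- Shapley (1964). Some topics in two-person games. *Advances in Game Theory.*
- Sokota et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. ICLR.
- van der Wal (1978). Discounted Markov games: generalized policy iteration method. *J. Optim. Theory Appl.*
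- Wei, Lee, Zhang and Luo (2021). Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. arXiv:2102.04540.
- Zeng, Doan and Romberg (2022). Regularized gradient descent ascent for two-player zero-sum Markov games. NeurIPS.
- Zhang (2026). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

## Appendix A. Proof of Theorem 1

Constants in this appendix depend on the game and $K$. We take $\tau$ small and write $H=C\log(1/\tau)$.

### A.1 Reduction to bounded trajectories

Suppose the scores lie in $[-1,2]$. The optimality conditions for (2) give $\Psi\le H$ and a positive lower bound, depending on $\tau$, on all probabilities. For the barrier, they give $\tau/p_i\le3+d\tau$. When $\tau H\le1-\gamma$, induction keeps all targets and iterates in $[-1,2]$. The truncations in Algorithm 1 are therefore eventually inactive.

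Covers end almost surely, and the first transition from each state is an unbiased sample given the history before the cover. The algorithm is thus a stochastic approximation, with bounded martingale noise, of
$$
\dot u_s=M_s(w)y_s-u_s,\qquad \dot z_s=M_s(w)^\top x_s-z_s,\qquad \dot w_s=K\big(x_s^\top M_s(w)y_s-w_s\big).\tag{3}
$$
The soft critic adds $K\tau(\Psi(y_s)-\Psi(x_s))$ to $\dot w_s$. We append $\dot{\bar x}=x-\bar x$ and $\dot{\bar y}=y-\bar y$.

A bounded stochastic approximation with Lipschitz drift, bounded martingale noise and our step conditions converges almost surely to a compact invariant set of its differential equation (Borkar, 2008, Chapter 2, Theorem 2). It therefore suffices to prove the claims on solutions defined for all $t\in\mathbb R$ and contained in the above box.

Fix such a solution. For bounded $f$, define
$$
F_pf(t)=p\int_{-\infty}^te^{-p(t-\alpha)}f(\alpha)\,d\alpha.
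$$
This is the unique bounded solution of $\dot\phi=p(f-\phi)$. In particular, $u_s=F_1[M_s(w)y_s]$, $z_s=F_1[M_s(w)^\top x_s]$ and $\bar x=F_1x$.

### A.2 The gain of the critic

Fix a state and suppress its index. Put
$$
f_t(x,y)=x^\top M(w(t))y-\tau\Psi(x)+\tau\Psi(y),\qquad \mu(t)=f_t(x_t,y_t),\qquad W=F_1\mu.
$$
Taking the saddle values of these regularized payoffs defines a $\gamma$-contraction in $w$. Let $w^\tau$ be its fixed point, $f^\tau$ the corresponding payoff, and $(x^\tau,y^\tau)$ its saddle point.

Mixing optimal strategies with a $\tau$ fraction of the uniform distribution shows that $\|w^\tau-w^\star\|_\infty=O(\tau H)$. Regularized responses are $O(\tau)$-greedy, so $\operatorname{err}(x^\tau,y^\tau)=O(\tau H)$. Set $e=w-w^\tau$ and $\mathcal E=\sup_t\|e(t)\|_\infty$. Then $|f_t-f^\tau|\le\gamma\mathcal E$.

**Lemma 5 (Two regret bounds).** At every time,
$$
W(t)=\max_xF_1[f_\cdot(x,y_\cdot)](t)=\min_yF_1[f_\cdot(x_\cdot,y)](t),\tag{4}
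$$
with unique optimizers $x_t$ and $y_t$. Moreover,
$$
|W-w_s^\tau|\le\gamma\mathcal E,\qquad |W-F_2W|\le\gamma\mathcal E.\tag{5}
$$

*Proof.* The maximum in (4) equals $\Phi=\max_x\{x^\top u-\tau\Psi(x)\}+\tau F_1\Psi(y)$ and is attained at $x_t$. The envelope theorem gives $\dot\Phi=\mu-\Phi$. Since $\Phi$ is bounded, it equals $W$. The minimum is symmetric. Testing (4) with $x^\tau$ and $y^\tau$ proves the first bound in (5).

For $\beta<t$, the strategy $y_\beta$ is optimal in (4) at time $\beta$ and feasible at time $t$. Also, $x_\alpha$ is optimal at time $\alpha$. Hence
$$
\int_\beta^te^\alpha f_\alpha(x_\alpha,y_\beta)\,d\alpha\ge e^tW(t)-e^\beta W(\beta),\qquad
\int_{-\infty}^\alpha e^\beta f_\beta(x_\alpha,y_\beta)\,d\beta=e^\alpha W(\alpha).
$$
Integrate the first relation against $e^\beta d\beta$ and the second against $e^\alpha d\alpha$, both over $(-\infty,t)$. Subtracting gives
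$$
e^{2t}(W-F_2W)(t)\le\iint_{\beta<\alpha<t}e^{\alpha+\beta}(f_\alpha-f_\beta)(x_\alpha,y_\beta)\,d\beta\,d\alpha\le2\gamma\mathcal E\cdot\frac{e^{2t}}2.
$$
Exchanging the players proves the other side. ∎

The filters satisfy
$$
F_K\mu=KW+(1-K)F_KW=W+(K-1)\Big(I+\frac{2-K}KF_K\Big)(W-F_2W).\tag{6}
$$
To verify these identities, apply $K+\frac d{dt}$ and use uniqueness of bounded solutions. Using the middle expression when $K\le1$ and the last when $K\ge1$, we obtain from (5) that
$$
|F_K\mu-w_s^\tau|\le\gamma G(K)\mathcal E.
$$

For the soft critic, $w_s=F_K\mu$, so $\mathcal E=0$. Then $W=w_s^\tau$, and $x^\tau,y^\tau$ attain the extrema in (4). Thus $(x_t,y_t)=(x^\tau,y^\tau)$, which proves part 1.

For the plain critic, $w_s=F_K\mu+\tau F_K[\Psi(x)-\Psi(y)]$. Therefore
$$
\mathcal E\le\frac{\tau H}{1-\gamma G(K)}.
$$
By (4) and (5), both $\max_au_a$ and $\min_bz_b$ equal $w_s^\star+O(\tau H)$. Also $u=M(w^\star)\bar y+O(\tau H)$, and similarly for $z$. Hence $\operatorname{err}(\bar x,\bar y)=O(\tau H)$, and (1) proves part 2.

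### A.3 The current policies under the plain critic

Suppose the equilibrium is unique. The distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its constraints (Hoffman, 1952). Thus $(\bar x,\bar y)$ and $(x^\tau,y^\tau)$ are both within $O(\tau H)$ of the equilibrium. It follows that
$$
\xi(t)=P(\cdot\mid s,x_t,y^\tau)-P(\cdot\mid s,x^\tau,y_t)
$$
satisfies $\|\xi\|_1\le2$ and $F_1\xi=O(\tau H)$.

Define the nonnegative quantities
$$
E^1=\tau D_\Psi(x^\tau,x_t),\quad E^2=\tau D_\Psi(y^\tau,y_t),\quad
\phi^1=w_s^\tau-f^\tau(x_t,y^\tau),\quad\phi^2=f^\tau(x^\tau,y_t)-w_s^\tau.
$$
The optimality conditions in (4) give $E^1=W-F_1[f_\cdot(x^\tau,y_\cdot)]$ and $E^2=F_1[f_\cdot(x_\cdot,y^\tau)]-W$. Adding and subtracting,
$$
E^1+E^2+F_1(\phi^1+\phi^2)=\gamma F_1\langle\xi,e\rangle,\tag{7}
$$
$$
W-w_s^\tau=\tfrac12(E^1-E^2)+\tfrac12F_1[\phi^2-\phi^1+O(\tau H)].
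$$
In particular, $F_1(\phi^1+\phi^2)=O(\tau H)$. By (6), at every state we can write $e_s=\frac K2(E^1_s-E_s^2)+g_s$, where
$$
g_s=\tfrac K2F_1[\phi^2-\phi^1+O(\tau H)]+(1-K)F_K(W-w_s^\tau)+\tau F_K[\Psi(x)-\Psi(y)].
$$
Since $(F_pf)'=p(f-F_pf)$, both $g_s$ and $F_1|\dot g_s|$ are $O(\tau H)$. Integration by parts gives
$$
F_1\langle\xi,g\rangle=\langle F_1\xi,g\rangle-F_1\langle F_1\xi,\dot g\rangle=O(\tau^2H^2).
$$
Let $\bar E=\sup_{s,t}(E_s^1+E_s^2)$. Equation (7) now yields $\bar E\le\gamma K\bar E+O(\tau^2H^2)$. Because $\gamma K\le\gamma G(K)<1$, the divergences are $O(\tau H^2)$. The policies are therefore within $O(\sqrt\tau H)$ of $(x^\tau,y^\tau)$, and (1) proves part 3. ∎

## Appendix B. Proof of Theorem 2

We first work with general affine matrices $M_s(w)$. Section B.4 embeds them in a Markov game.

### B.1 Traps and their persistence

Let $X$ collect $w$ and the score vectors, each score vector taken modulo additive constants. Let $\mathcal F(X,x,y)$ be the right side of (3), with the policies as free arguments. In this subsection we use only that $\mathcal F$ is continuous and is affine in $X$. A *greedy trajectory* is a solution of
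$$
\dot X\in\operatorname{conv}\{\mathcal F(X,x,y):x,y\text{ are supported on the leaders of }X\}.
$$
A nonempty bounded open set $U$ is a *trap of size $c_1>0$* if there are $0<T_-<T_+$ with the following property. Every greedy trajectory starting in $\overline U$ belongs to $U$ at some time $T\in[T_-,T_+]$, and throughout $[0,T]$ every pair supported on its leaders has $\operatorname{err}\ge c_1$.

**Lemma 6 (Persistence).** For each trap there is $\epsilon>0$ with the following property. Suppose $X_{k_0}\in U$ and
$$
X_{k+1}=X_k+v_k\big(\mathcal F(X_k,x_k,y_k)+b_k+\xi_k\big)\qquad(k\ge k_0).
$$
If the policies are $\epsilon$-greedy, $v_k\le\epsilon$, $\sum v_k=\infty$, $\|b_k\|\le\epsilon$, and $\sup_{m,n}\|\sum_{k=m}^nv_k\xi_k\|\le\epsilon$, then $\operatorname{err}(x_k,y_k)\ge c_1/2$ for all $k\ge k_0$.

*Proof.* It suffices to show that the sequence returns to $U$ at a later index, with the error bound holding until then. Suppose this fails along a sequence $\epsilon\to0$.

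Subtract the accumulated noise and interpolate linearly, giving step $k$ duration $v_k$. By Gronwall's inequality, these paths are bounded and uniformly Lipschitz on $[0,T_++1]$. A subsequence converges uniformly.

Expected lag is continuous. By compactness, the positions and velocities of the paths therefore approach the graph of the greedy inclusion. Its right side is upper semicontinuous with compact convex values, so the limit is a solution (Aubin and Cellina, 1984, Theorem 1.4.1). The limit starts in $\overline U$ and returns to the open set $U$, so the approximating sequences also return. Any limit of their policies before that return is supported on leaders and has error at least $c_1$. This is a contradiction. ∎

### B.2 The construction

Choose $\gamma'\in(1/K,\gamma)$ and $\zeta\in(0,1/10]$ with
$$
\gamma'K(1-2\zeta)\ge1+5\zeta,
$$
and put $g=1+4\zeta$. We choose $h>0$ small and then an even integer $N$ large. The symbol $C_0$ denotes constants depending only on $K$. The notation $O(\cdot),o(1)$ refers to $N\to\infty$ with the other parameters fixed, uniformly over states and actions.

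**Actions and states.** The *original actions* are indexed by $c\in\mathbb Z_N$, with $\sigma_c=(-1)^c$. Even indices are rows and odd indices are columns. Each $c$ has a *twin* $\tilde c$ belonging to the same player. The intended play in phase $n$ is the pair $\{n-1,n\}$, for a time close to $h$.

The state set $\mathcal S_0$ consists of $\varnothing$ and all pairs $\{i,j\}$ of opposite parity at cyclic distance at least $7$. At state $s$, define
$$
\ell_n=-\frac{\sigma_n\zeta}2+\sum_{i\in s}\sigma_i\mathbf 1\{n\in\{i-1,\ldots,i+3\}\},\qquad m_n=\sigma_n(\ell_{n+1}-\ell_n).
$$
Then $|\ell_n|\le1+\zeta/2$. We have $m_n=1+\zeta$ if $n\in\{i-2,i+3\}$ for some $i\in s$, and $m_n=\zeta$ otherwise. Let $\ell(\theta)$ be the linear interpolation of the levels $\ell_n$. The sums $I_n=\sum_{k=1}^n\ell_k$ are periodic and satisfy $|I_n|\le6$. Set
$$
\beta_c=20-m_{c+3}-\sigma_cI_{c+3},\qquad \alpha_c=\beta_{c-2}+g-\zeta-\sigma_c\ell_{c+3}-m_{c+3}.
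$$
These numbers lie in $[10,30]$. Substitution gives
$$
-g-\beta_{c-5}+\alpha_{c-3}+m_c=\sigma_c\ell_c-\zeta,\qquad
\sigma_c\ell_{c+2}-m_{c+1}-\alpha_c+\beta_c=-g+\zeta.\tag{8}
$$

**Payoffs.** The entries of $M_s(w)$ between original actions are as follows.

| Pair | Entry |
|---|---|
| $\{c-1,c\}$ | $\sigma_cm_c/h$ |
| $\{c,c+3\}$ | $-\sigma_c\alpha_c/(2h)$ |
| $\{c,c+5\}$ | $\sigma_c\beta_c/(2h)$ |
| $\{c,j\}$ at distance at least $7$ | $\gamma'w_{\{c,j\}}$ |

Let $\varphi$ solve $\varphi'+\varphi=(1-e^{-Kt})/h$ with $\varphi(0)=0$. Its derivative is positive for $t>0$. Define
$$
\chi_c(w)=\sigma_c(w_{\{c+2,c+9\}}-w_\varnothing).
$$
The twin $\tilde c$ has the entries of $c$, with two additions:

- $-\sigma_cN^{-3}(\varphi(h)-\chi_c(w))$ against every opposing action;
- $-\sigma_cN^2$ against $c+1$ and its twin.

When two twins meet, both sets of additions apply.

The absolute coefficients of $w$ in any entry sum to at most $\gamma'+4N^{-3}<1$. Thus $w\mapsto(\operatorname{val}M_s(w))_s$ has a unique fixed point $w^\star$, which defines $\operatorname{err}$.

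**Timers.** Let $q$ denote the signed scores, equal to $u$ for rows and $-z$ for columns. Both players prefer larger $q$. At each state, put $d_c=q_c-q_{\tilde c}$. If $\pi_{c+1}$ is the total probability of $c+1$ and its twin, then
$$
\dot d_c=-d_c+N^{-3}(\varphi(h)-\chi_c)+N^2\pi_{c+1}.\tag{9}
$$
Write $\psi_c=\varphi(h)-N^3d_c$ and $Z_c=(\chi_c,\psi_c)$. While $\pi_{c+1}=0$, we have $\dot\psi_c=\chi_c-\psi_c$. The twin overtakes $c$ when $\psi_c$ passes $\varphi(h)$.

**Reference scores.** Define a periodic function $\bar q_c(\theta)$, starting from $\bar q_c(c-5)=-g$, with the following slopes.

| Range of $\theta-c$ | $[-5,-3]$ | $[-3,-1]$ | $[-1,1]$ | $[1,3]$ | $[3,5]$ | $[5,7]$ |
|---|---|---|---|---|---|---|
| Slope | $-\beta_{c-5}/2$ | $\alpha_{c-3}/2$ | $m_c$ | $-m_{c+1}$ | $-\alpha_c/2$ | $\beta_c/2$ |

Insert an upward jump of $\zeta$ at $\theta=c$. Each slope is $h$ times the signed payoff of $c$ against the intended opposing action. By (8), $\bar q_c=\sigma_c\ell$ on $(c,c+2]$ and $\bar q_c(c+7)=-g+\zeta$. Complete the period by decreasing linearly to $-g$ at $c+N-5$.

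The reference lag $\sigma_c\ell-\bar q_c$ decreases to $\zeta$ on $[c-3,c)$. It increases from zero with slope at least $2\zeta$ on $[c+2,c+5]$. Outside $[c-3,c+5]$, we have $\bar q_c\le-1-3\zeta$. Therefore
$$
\sigma_c\ell(\theta)-\bar q_c(\theta)\ge\zeta\qquad\text{for }\theta\notin[c,c+5/2)\pmod N.\tag{10}
$$

### B.3 The cycle is a trap

Choose representatives of the scores with $q_0=\ell(1/2)$ and $q_{-1}=-\ell(1/2)$. Let $Z^\circ=((1-e^{-Kh/2})/h,\varphi(h/2))$. Define $U$ by requiring, at every state:

- **(U1)** $|w_s-K\ell(1/2)|<K\zeta$.
- **(U2)** $-20/h<q_c<\bar q_c(1/2)+\zeta/4$ for $c\ne-1,0$.
- **(U3)** $-\zeta/8<d_c<N^3$ for all $c$, and $d_{-1},d_{-2}>1$.
- **(U4)** $\|Z_0-Z^\circ\|_\infty<1/N$, and $\|Z_c\|_\infty<1/N$ for $1\le c\le N/2$.

This set is bounded and open. To see that it is nonempty, take $w_s=K\ell(1/2)$ and adjust $w_{\{2,9\}}$ by at most $C_0h$ so that $\chi_0$ matches $Z^\circ$. The coordinates $q_c$ and $d_c$ can then be chosen freely.

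**Lemma 7.** For small $h$ and large $N$, the set $U$ is a trap of size $1/h$.

*Proof.* Start a greedy trajectory in $\overline U$. Put $t_0=-h/2$ and $\epsilon_n=N^{-1}e^{-nh/4}+N^{-2}$. We construct times $t_1<\dots<t_N$ and windows $J_n=[t_n,t_n+C_1\epsilon_n]$, with $C_1$ independent of $N$, such that the following schedule holds at every state until $T=t_N+h/2$.

- **(S1)** $t_{n+1}-t_n=h+O(\epsilon_n)$.
- **(S2)** Between $J_n$ and $J_{n+1}$, the only leaders are $n-1$ and $n$. For $n=0$, this interval starts at time $0$.
- **(S3)** In $J_{n+1}$, the leading pair passes through $\{n-1,n\}$, $\{n-1,\tilde n\}$, $\{n+1,\tilde n\}$ and $\{n+1,n\}$ in order. Ties are instantaneous, and the third pair lasts $O(N^{-4})$.

The first three steps give estimates that are valid as long as the schedule has held and the current phase has lasted at most $h+N^{-1/2}$. The fourth shows that they force the schedule to continue. Let $\theta(t)$ interpolate $\theta(t_n)=n$ linearly. In an unfinished phase, use slope $1/h$ and stop at the next integer.

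*Step 1: Values.* Let $\mu$ be the payoff of the leading pair at a state. Both $\max u$ and $\min z$ equal the solution of $\dot W=\mu-W$ with $W(0)=\ell(1/2)$. By the schedule, the integral of $|\mu-\frac d{dt}\ell(\theta)|$ over each phase is $O(1/N)$. Up to this error,
$$
\tfrac d{dt}(W-\ell)=-(W-\ell)-\ell,\qquad \tfrac d{dt}(w_s-K\ell)=-K(w_s-K\ell)-K^2\ell.
$$
The primitive of $\ell$ with respect to $\theta$ is bounded by a numerical constant. Integration by parts therefore gives
$$
|W-\ell|\le C_0h+o(1),\qquad |w_s-K\ell|\le K\zeta e^{-Kt}+C_0h+o(1).\tag{11}
$$

*Step 2: Unused actions.* Suppose the opponent of $c$ plays $j$ or $\tilde j$, at distance at least $7$. Then $\theta\in[j-1,j+3]$, so state $\{c,j\}$ has $\sigma_c\ell\le-1+\zeta/2$. For small $h$, (11) shows that the signed payoff of $c$ is at most $-\gamma'K(1-2\zeta)\le-g-\zeta$. Since $\bar q_c\ge-g$ here and has slope $O(1/N)$, the positive part of $q_c-\bar q_c$ cannot increase.

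In the other twelve phases, $q_c-\bar q_c$ has derivative $-(q_c-\bar q_c)-\bar q_c$ outside $J_c$, up to an integrated error $o(1)$. Its positive part thus increases by at most $C_0h+o(1)$. While $c$ leads, (11) applies. Consequently, outside $J_c$,
$$
q_c-\bar q_c\le\begin{cases}\zeta/4+C_0h+o(1)&\text{before }c\text{ has led},\\ C_0h+o(1)&\text{afterwards}.\end{cases}\tag{12}
$$
Every signed payoff of an original action is at least $-16/h$, so $q_c\ge-16/h-4e^{-t}/h$.

By (10)–(12), an original action $c$ has lag at least $\zeta/2$ from the middle of phase $c+2$ until the twin of $c-1$ is next played. Equation (9) preserves $-\zeta/8\le d_c\le N^3$, so $\tilde c$ cannot lead during that time either.

In phase $n$, the differences $d_{n-1}$ and $d_{n-2}$ remain positive after $J_n$, because the last term of (9) is active. Also, $D=q_n-q_{n-2}$ remains positive because $\dot D\ge-D+2\zeta/h$. Hence only $\tilde n$ can interrupt the pair $\{n-1,n\}$.

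*Step 3: Timers.* The intended payoffs at states $\{n+2,n+9\}$ and $\varnothing$ differ only in phases $n,n+5,n+7,n+12$. Outside these phases, $\dot\chi_n=-K\chi_n$, apart from an input of integral $O(\epsilon_k)$ in each window $J_k$. Note that $K>1$ and $\sum_{k\le n}e^{-(n-k)h/2}\epsilon_k=O(\epsilon_n)$.

For $1\le n\le N/2$, the timer starts within $1/N$ of zero and has no other input before phase $n$. For $N/2<n\le N$, it has size $O(N^6)$ at phase $14$ and no other input until phase $n$. In the latter case, the old value decays exponentially in $N$. In both cases, $Z_n=O(\epsilon_n)$ on $J_n$.

During phase $n$ we have $\dot\chi_n=K(1/h-\chi_n)$. Until $n+1$ is played, this gives
$$
Z_n(t)=\Big(\frac{1-e^{-K(t-t_n)}}h,\ \varphi(t-t_n)\Big)+O(\epsilon_n).\tag{13}
$$
For $n=0$, this follows directly from (U4).

The input $\chi_n$ is common to all states. Differences between their values of $\psi_n$ therefore decay at rate one and receive no input from the windows. These differences are $O(\epsilon_n)$ with a constant independent of $C_1$.

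*Step 4: Switching.* Let $t_{n+1}$ be the first time in phase $n$ at which $\psi_n=\varphi(h)$ at some state. Equation (13) gives (S1), and Step 2 gives (S2). Near this time, $\dot\psi_n=\varphi'(h)+o(1)>0$ at every state that has not yet switched. Every state thus crosses the threshold within time $O(\epsilon_n)$, with a constant independent of $C_1$.

After this crossing, $\tilde n$ leads. The difference $D=q_{n+1}-q_{n-1}$ satisfies
$$
\dot D=-D+(m_n+m_{n+1})/h+N^2\pi(\tilde n),
$$
where $\pi(\tilde n)$ is the probability of that twin. It starts above $-21/h$, so it reaches zero within time $21/(hN^2)$. It crosses strictly under any resolution of ties. The twin of $n+1$ stays behind $n+1$, because $Z_{n+1}=o(1)$.

At this moment $d_n\ge-O(N^{-5})$. Once $n+1$ leads, (9) gives $\dot d_n\ge N^2/2$, so $n$ retakes the lead within time $O(N^{-4})$. This proves (S3). The constants bounding the window length do not depend on $C_1$, so we can fix $C_1$ before choosing $N$. The induction is complete.

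*Step 5: Return.* By time $T$, every original action has led. Renormalizing the scores shifts them by at most $C_0h+o(1)$. Thus (11), (12) and the lower bound on $q_c$ give (U1) and (U2) strictly.

Equation (9) gives $-o(1)\le d_c\le3N^2$ and $d_{-1},d_{-2}>1$, which proves (U3). By (13), $Z_0=Z^\circ+O(N^{-2})$. For $1\le c\le N/2$, the timer has received only window inputs since phase $N/2+13$, so $Z_c=O(N^{-2})$. This proves (U4).

*Step 6: Exploitability.* By mixing uniformly over its original actions, either player guarantees a signed payoff of at least $-O(1/N)-(\gamma'+2N^{-3})\|w^\star\|_\infty$ in $M_s(w^\star)$. Hence $\|w^\star\|_\infty=O(1/N)$.

At every time, one player's leaders at state $\varnothing$ lie in a set $\{n,\tilde n\}$. The reply $n+3$ holds that player's signed payoff to at most $-5/h+o(1)$. Therefore $\operatorname{err}\ge1/h$. ∎

### B.4 Embedding and entering the trap

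Write the constructed entries as $R_s(a,b)+\sum_{s'}\Gamma_s(a,b;s')w_{s'}$. Here $\Gamma\ge-2N^{-3}$ and $\sum_{s'}\Gamma\le\gamma'$. Add a state $o$ with $R_o=\Gamma_o=0$, and let $S\le N^2$ be the total number of states. For a small $\nu>0$, define
$$
r(s,a,b)=\frac12+\frac{\nu R_s(a,b)}{1-\gamma},\qquad
\gamma P(s'\mid s,a,b)=\Gamma_s(a,b;s')+\frac{\gamma-\gamma'}S\quad(s'\in\mathcal S_0).
$$
Send the remaining probability to $o$. All transition probabilities are positive, and all mean rewards lie in $(0,1)$.

In this game, $(M_s(w)-M_o(w))/\nu$ is the constructed matrix evaluated at $(w-w_o)/\nu$. Use these centered values as the value coordinates of $X$, and divide the scores by $\nu$. The drift of Algorithm 1 is then $\mathcal F$, and $\operatorname{err}$ in the game is $\nu$ times its constructed counterpart. The soft critic contributes a bias that vanishes with $\tau$. A small change of the rewards contributes a small bias and changes $\operatorname{err}$ only slightly.

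We next show that $\mathbb P(X_k\in U)>0$ for all large $k$. Fix $(u^\circ,z^\circ,w^\circ)\in U$. Consider an auxiliary game with uniform transitions and Bernoulli rewards. Its mean reward is $1/2$ at $o$ and
$$
\frac12+\frac\nu{1-\gamma}\big(u^\circ_{s,a}+z^\circ_{s,b}+j_s\big)
$$
elsewhere. In this game, the rescaled scores modulo constants follow the stable linear equations $\dot u=u^\circ-u$ and $\dot z=z^\circ-z$. The policies therefore converge almost surely to some $x^\circ,y^\circ$.

Choose $j_s=w_s^\circ-x_s^{\circ\top}u_s^\circ-y_s^{\circ\top}z_s^\circ$. These constants are bounded independently of $\tau$ and $\nu$, so the auxiliary rewards are valid for small $\nu$. The centered values then converge to $w^\circ$, up to a term that vanishes with $\tau$ for the soft critic. For small $\tau$, it follows that $X_k\in U$ eventually, almost surely, in the auxiliary game.

The event $\{X_k\in U\}$ is a countable union of finite histories. Every finite history has positive probability in the original game. The event thus has positive probability there for all large $k$.

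For fixed $\tau$, the noise terms are bounded martingale differences. By Doob's inequality, the conditional probability that the noise condition of Lemma 6 fails after index $k$ is at most $C_\tau\epsilon^{-2}\sum_{i\ge k}v_i^2$. This is below $1/2$ for large $k$. Lemmas 6 and 7 and (1) prove nonconvergence, with $c_0$ independent of $\tau$.

Finally, matrices with a unique saddle point are dense (Bohnenblust et al., 1950). Replace each $M_s(w^\star)$ by a nearby such matrix $Q_s$, and set $(1-\gamma)r=Q-\gamma P\operatorname{val}(Q)$. This changes the rewards arbitrarily little and produces a game with a unique equilibrium. ∎

## Appendix C. Proof of Theorem 4

### C.1 The game

The states are $1$ and $o$. For a small $\kappa\in(0,\gamma/4]$, set
$$
R=\begin{pmatrix}2&-2&0\\0&1&-1\\-1&0&1\end{pmatrix},\qquad r(1,a,b)=\frac12+\frac{R_{ab}}4,\qquad r(o,a,b)=\frac12,
$$
$$
P(1\mid s,a,b)=\frac12+\frac\kappa\gamma\mathbf 1\{s=1,a=2\}.
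$$
Center and rescale as in Section B.4, with $\nu=(1-\gamma)/4$. The matrix at state $1$ becomes $R_{ab}+\kappa w\mathbf 1\{a=2\}$.

The strategies $(1,2,2)/5$ and $(1,1,1)/3$ show that $R$ has value zero, so the centered equilibrium value is zero. Every pure action loses at least $1$ against some reply. It therefore suffices to find a trap along which one player always has a unique leader. Such a trap has size $1$, and Lemma 6 and (1) give $\operatorname{Gap}\ge\nu/(2(1-\gamma))=1/8$. Here $X$ consists only of the scores at state $1$.

The actors receive the matrix
$$
R_{ab}+\lambda\kappa\mu\,\mathbf 1\{a=2\},\qquad\mu=\frac{x^\top Ry}{1-\lambda\kappa x_2}.
$$
Put $\omega=1/(1-\lambda\kappa)$, and let $Q$ be $R$ with its second row multiplied by $\omega$. At a pure pair $(a,b)$ we have $\mu=Q_{ab}$.

Multiply all lags by $e^t$, multiply the lag of row $2$ also by $\omega$, and use $e^t$ as time. While $(a,b)$ leads, the lag of row $a'$ has velocity $Q_{ab}-Q_{a'b}$. The lag of column $b'$ has velocity $R_{ab'}-R_{ab}$.

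If two rows tie against a pure column $b$, then $\mu$ lies between their entries of $Q$. The payoff of row $a$ minus $\mu$ is a positive multiple of $Q_{ab}-\mu$. The row with the larger entry therefore wins strictly under every mixture. Ties between two columns against a pure row are also resolved strictly, since each row of $R$ has distinct entries.

### C.2 The return map

Consider the cycle $(1,1),(1,2),(2,2),(2,3),(3,3),(3,1)$, with successive durations $T_1,T_2,\ldots$ in the rescaled time. Each action is unused for four consecutive phases, during which its lag starts and ends at zero. This gives
$$
\begin{aligned}
(1+\omega)T_4&=3T_1-2T_2+\omega T_3,& 2T_5&=4T_2-T_3+T_4,\\
3T_6&=(2+\omega)T_3-\omega T_4+T_5,& 4T_7&=2T_4-T_5+T_6,\\
(2+\omega)T_8&=(1+\omega)T_5-T_6+2T_7,& 2T_9&=2T_6-2T_7+2T_8.
\end{aligned}
$$
The partial sums on each right side are the intermediate lags. The cycle is followed whenever these sums and the durations are positive.

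At the start of phase $1$, the three nonzero lags correspond linearly and bijectively to $\mathbf T=(T_1,T_2,T_3)$. Write $(T_7,T_8,T_9)=\Lambda_\omega\mathbf T$. Multiplying the determinants of the six steps gives
$$
\det\Lambda_\omega=\frac3{1+\omega}\cdot2\cdot\frac{2+\omega}3\cdot\frac12\cdot\frac{1+\omega}{2+\omega}\cdot1=1.
$$

At $\omega=1$, the durations $(3,3,7,5,5,7)$ repeat, and all intermediate lags are positive. Moreover,
$$
\Lambda_1=\begin{pmatrix}1/2&-2/3&1/2\\11/12&5/18&-1/12\\1/6&16/9&1/6\end{pmatrix}.
$$
The eigenvalue $1$ has right eigenvector $(3,3,7)$ and left eigenvector $(9,4,5)$. The other two eigenvalues have sum $-1/18$ and product $1$, so they are nonreal.

Differentiating the six equations gives $\partial_\omega\Lambda_\omega|_{\omega=1}(3,3,7)^\top=(1/2,7/6,7/6)^\top$. The real eigenvalue $\varrho(\omega)$ therefore satisfies
$$
\varrho'(1)=\frac{(9,4,5)\cdot(1/2,7/6,7/6)}{(9,4,5)\cdot(3,3,7)}=\frac{15}{74}>0.
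$$
Choose $\kappa$ small. For every $\lambda\in(0,1]$, we then have $\varrho>1$, its eigenvector gives positive durations and intermediate lags, and the other eigenvalues have modulus $\varrho^{-1/2}$.

After undoing the factor $e^t$, the return map is
$$
\mathbf T\mapsto\frac{\Lambda_\omega\mathbf T}{1+T_1+\cdots+T_6}.
$$
It fixes the positive multiple of the eigenvector for which the denominator equals $\varrho$. The eigenvalues of its derivative there have moduli $\varrho^{-1},\varrho^{-3/2},\varrho^{-3/2}$. In a suitable norm, it therefore maps a small closed ball around this point into the ball's interior.

Flow the open ball forward over an open interval of times strictly inside phase $1$. The flow crosses the section transversally, so the resulting set $U$ is open. Every greedy trajectory from $\overline U$ enters $U$ after one revolution, and the two players never switch simultaneously. Thus $U$ is the required trap. ∎
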